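\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\def\C{\mathbb{C}}
\def\la{\lambda}
\def\cS{\mathcal{S}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{On a single recurrence for root polynomials and minimal bases of matrix pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It was shown in [V. Noferini and P. Van Dooren, On computing root polynomials and minimal bases of matrix pencils, Linear Algebra Appl. 658:86--115, 2023] that the staircase form of a complex pencil at a finite point $\la_0$ yields, at cubic cost, a minimal basis and a maximal set of root polynomials at $\la_0$. We give a shorter proof. Both families are columns of one polynomial matrix, defined by a recurrence on the unmodified staircase form and verified by one induction. The argument needs no bidiagonalization, no separation of the singular and regular parts, and neither the Kronecker nor the Smith form. We also recover the reduction theorem and the two explicit formulae of Noferini and Van Dooren. All statements refer to exact arithmetic.
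\end{abstract}

\textbf{Keywords:} Matrix pencil, staircase form, root polynomial, maximal set, minimal basis

\textbf{MSC:} 15A03, 15A18, 15A22, 65F15

\section{Introduction}

Two families of polynomial vectors describe the solutions of the equation $L(\la)x(\la)=0$ for a possibly singular pencil $L(\la)\in\C[\la]^{m\times n}$. A \emph{minimal basis} \cite{For75} consists of exact solutions, and its degrees are the right minimal indices. A \emph{maximal set of root polynomials} \cite{DopN20,GLR82} consists of solutions modulo powers of $\la-\la_0$, and its orders are the nonzero partial multiplicities at $\la_0\in\C$.

Noferini and Van Dooren \cite{NV} proved that both families can be obtained from the staircase form \cite{vd79} in $O((m+n)^3)$ operations. They make the stairs triangular, reduce the leading subpencil to block bidiagonal form, and decouple its singular part from its regular part. They then prove three theorems. The first transfers maximal sets between the regular part and the whole pencil, and the other two give formulae for the two parts \cite[Theorems 5.6, 5.8 and 5.10]{NV}. The transfer relies on a lemma proved with the Kronecker form. Maximality is established by comparing orders with partial multiplicities, through \cite[Theorem 4.1]{DopN20}.

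It is natural to ask whether the two parts must be separated at all. We show that they need not be. Adding one stair to a pencil lifts each null vector to a null vector, and each root polynomial to a root polynomial of order one higher, by the same formula. Only constant vectors are then missing. The proof uses Forney's criterion for minimal bases and no other outside result; in particular, it does not assume that the sizes of the stairs reveal the Kronecker structure. For the cost of computing the staircase form itself we quote \cite{BeeV88}, as is done in \cite{NV}.

For null vectors alone, back substitution on a staircase form is an old idea; see Beelen \cite{Bee87} and Beelen and Van Dooren \cite{BeeVsimax}. A recent version, for a staircase at infinity having only right minimal indices, is given by Reis, Schmitz and Worthmann \cite[Section 4.3]{RSW}. The first two block columns of our recurrence \eqref{eq:rec} are its counterpart at a finite point. What we add is a third block column, which produces the root polynomials, and an induction that treats both families together.

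The paper is organized as follows. Section \ref{Sec:Background} collects the definitions and Section \ref{Sec:Pencils} describes the staircase form. The recurrence and the main theorem are in Section \ref{Sec:Recurrence}. In Section \ref{Sec:Special}, which the main theorem does not use, we derive the three theorems of \cite{NV} mentioned above. Section \ref{Sec:Computational} contains an example and the operation count, and Section \ref{Sec:Conclusion} some final comments.

\section{Background and definitions}\label{Sec:Background}

After a shift of the variable, which preserves degrees, we may take $\la_0=0$. We only treat right vectors; left ones are obtained by transposition. Matrices may be empty, and $[u;v]$ denotes $u$ stacked on top of $v$. We agree that $\infty+1=\infty$ and that $x\equiv0 \bmod \la^\infty$ means $x=0$.

\subsection{Null spaces and minimal bases}

A polynomial basis of a subspace of $\C(\la)^n$ is \emph{minimal} if the sum of its degrees is as small as possible. A minimal basis of $P\in\C[\la]^{m\times n}$ means one of its right null space. A polynomial matrix is \emph{column reduced} if the leading coefficient vectors of its columns are linearly independent.

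\begin{theorem}[\cite{For75}]\label{thm:forney}
The columns of a polynomial matrix $N$ are a minimal basis of their span if and only if $N$ is column reduced and $N(\mu)$ has full column rank for every $\mu\in\C$.
\end{theorem}

For $1\le j\le\infty$ consider the subspace
\[
\cS_j=\cS_j(P):=\{x(0)\;|\;x\in\C[\la]^n,\ Px\equiv0 \bmod\la^j\}\subseteq\C^n .
\]
If the columns of $M$ are a minimal basis of $P$, then
\[
\ker P(0)=\cS_1\supseteq\cS_2\supseteq\dots\supseteq\cS_\infty=\im M(0).
\]
For the last equality, write a polynomial null vector as $Ma$ with $a$ rational, and note that $a$ has no pole at $0$ because $M(0)$ has full column rank. In particular, $\dim\cS_\infty$ is the dimension of the null space of $P$.

\subsection{Root polynomials and maximal sets}

\begin{definition}[\cite{DopN20,NV}]
A vector $r\in\C[\la]^n$ is a root polynomial of $P$ at $0$, of order $\ell\geq1$, if $r(0)\notin\im M(0)$ and $Pr=\la^\ell w$ for a polynomial vector $w$ with $w(0)\ne0$. A set of root polynomials $r_1,\dots,r_g$, of orders $\ell_1\ge\dots\ge\ell_g$, is
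\begin{itemize}
\item independent, if $r_1(0),\dots,r_g(0)$ are linearly independent modulo $\im M(0)$;
\item complete, if it is independent and no independent set is larger;
\item maximal, if it is complete and for no $i$ is there a root polynomial $r$ of order greater than $\ell_i$ such that $r_1,\dots,r_{i-1},r$ is independent.
\end{itemize}
\end{definition}

The next lemma restates this definition in the way that is customary for canonical sets of Jordan chains in the regular case (cf.\ \cite{GLR82}).

\begin{lemma}\label{lem:flag}
Let $\ell_1\ge\dots\ge\ell_g\ge1$ be integers and let $r_i\in\C[\la]^n$ satisfy $Pr_i\equiv0\bmod\la^{\ell_i}$. Then $r_1,\dots,r_g$ is a maximal set of orders $\ell_1,\dots,\ell_g$ if and only if, for every integer $j\ge1$, the vectors $r_i(0)$ with $\ell_i\ge j$ are a basis of $\cS_j$ modulo $\cS_\infty$.
\end{lemma}

\begin{proof}
The values at $0$ of the root polynomials of order at least $j$ are exactly the vectors in $\cS_j\setminus\cS_\infty$. Hence completeness is the basis property for $j=1$, and the further condition for maximality reads
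\begin{equation}\label{eq:max}
\cS_{\ell_i+1}\subseteq\cS_\infty+\spn\{r_1(0),\dots,r_{i-1}(0)\},\qquad i=1,\dots,g.
\end{equation}
If the set is maximal, the $r_i(0)$ with $\ell_i\ge j$ lie in $\cS_j$ and are independent modulo $\cS_\infty$. They span $\cS_j$ modulo $\cS_\infty$ by \eqref{eq:max} for the first $i$ with $\ell_i<j$, or by completeness if there is no such $i$. Conversely, the basis property for $j=\ell_i+1$ gives \eqref{eq:max}. Together with the case $j=1$ it also gives $r_i(0)\notin\cS_{\ell_i+1}$, so the order of $r_i$ is exactly $\ell_i$.
\end{proof}

\section{The staircase form of a pencil}\label{Sec:Pencils}

For every pencil $L$ there are unitary matrices $U,V$ such that $L_1:=U^*LV$ is in \emph{staircase form} \cite{vd79}. In terms of the trailing subpencils $L_2,\dots,L_{k+1}$ of $L_1$, this means that
\begin{equation}\label{eq:stair}
L_i(\la)=\begin{bmatrix}\la E_i&B_i(\la)\\0&L_{i+1}(\la)\end{bmatrix},\qquad i=1,\dots,k,
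\end{equation}
where
\begin{enumerate}
\item[(i)] $E_i\in\C^{s_i\times t_i}$ has full row rank, and $t_i\ge1$;
\item[(ii)] the matrix $A_i$ formed by the first $t_{i+1}$ columns of $B_i(0)$ has full column rank, with $t_{k+1}:=0$;
\item[(iii)] $L_{k+1}(0)$ has full column rank.
\end{enumerate}
The stairs $E_i$ and $A_i$ are called $E_{i,i}$ and $A_{i,i+1}$ in \cite{NV}. If $\ker L_{i+1}(0)=\C^{t_{i+1}}\oplus0$, then $\ker L_i(0)=\C^{t_i}\oplus\ker A_i\oplus0$. Conditions (ii) and (iii) together are therefore equivalent to
\begin{equation}\label{eq:ker}
\ker L_i(0)=\C^{t_i}\oplus0,\qquad i=1,\dots,k+1.
\end{equation}
This also shows why the form exists. As long as $\ker L_i(0)\neq0$, move this kernel to the first $t_i$ coordinates. The first $t_i$ columns of $L_i$ are then $\la$ times a constant matrix. Compress the rows of that matrix to $[E_i;0]$ and continue with $L_{i+1}$.

\section{A recurrence for the null space and root polynomials}\label{Sec:Recurrence}

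By \eqref{eq:ker}, every polynomial vector $x$ with $L_ix\equiv0\bmod\la$ has the form $[u;\la y]$, with $u\in\C[\la]^{t_i}$ and $y$ polynomial. Our argument rests on the identity
\begin{equation}\label{eq:key}
L_i\begin{bmatrix}u\\\la y\end{bmatrix}=\la\begin{bmatrix}E_iu+B_iy\\L_{i+1}y\end{bmatrix}.
\end{equation}
Since $E_i$ has full row rank, for each $y$ we can choose $u$ so that the top block on the right vanishes. To do so, fix any constant matrices $K_i,G_i,C_i$ such that
\begin{equation}\label{eq:choice}
\text{the columns of $K_i$ are a basis of $\ker E_i$},\qquad E_iG_i=I,\qquad [A_i\ \ C_i]\text{ is invertible}.
\end{equation}
They exist by (i) and (ii), and $[K_i\ \ G_i]$ is then invertible too. Starting from the matrix $X_{k+1}$ with no columns, define
\begin{equation}\label{eq:rec}
X_i:=\begin{bmatrix}K_i&-G_iB_iX_{i+1}&G_iC_i\\0&\la X_{i+1}&0\end{bmatrix},\qquad i=k,\dots,1.
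\end{equation}
The three block columns have widths $t_i-s_i$, $t_{i+1}$ and $s_i-t_{i+1}$, so $X_i$ has $t_i$ columns.

\begin{theorem}\label{thm:main}
Let $L$ be any complex pencil, let $U^*LV$ be in staircase form \eqref{eq:stair}, and let $X_1$ be given by \eqref{eq:choice} and \eqref{eq:rec}. Then the first $\sum_{i}(t_i-s_i)$ columns of $VX_1$ are a minimal basis of $L$, and $t_i-s_i$ of them have degree $i-1$. The remaining columns are a maximal set of root polynomials of $L$ at $0$, and $s_i-t_{i+1}$ of them have order $i$ and degree $i-1$.
\end{theorem}

\begin{proof}
Constant invertible transformations preserve all the notions involved, so we may assume $L=L_1$. We give each column of $X_i$ a \emph{weight}. Columns in the first block of \eqref{eq:rec} have weight $\infty$ and those in the last block have weight $1$. A column in the middle block has weight $w+1$ if it comes from a column of $X_{i+1}$ of weight $w$. We prove by downward induction on $i$ that
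\begin{enumerate}
\item[(a)] each column $x$ of $X_i$ of weight $w$ satisfies $L_ix\equiv0\bmod\la^w$;
\item[(b)] for $1\le j\le\infty$, the columns of $X_i(0)$ of weight at least $j$ are a basis of $\cS_j(L_i)$;
\item[(c)] $X_i$ is column reduced and $X_i(\mu)$ has full column rank for every $\mu\in\C$.
\end{enumerate}
For $i=k+1$ there are no columns, and all the spaces $\cS_j(L_{k+1})$ are zero by (iii). Suppose that the claims hold for $i+1$.

\smallskip
(a) By \eqref{eq:key},
\[
L_iX_i=\la\begin{bmatrix}0&0&C_i\\0&L_{i+1}X_{i+1}&0\end{bmatrix}.
\]

(b) In view of \eqref{eq:ker}, we drop trailing zeros and identify $\cS_1(L_i)$ with $\C^{t_i}$, and likewise for $i+1$. Then $B_i(0)$ acts on $\cS_1(L_{i+1})$ as $A_i$, and $X_i(0)$ becomes the square matrix
\begin{equation}\label{eq:Q}
Q_i=\begin{bmatrix}K_i&-G_iA_iQ_{i+1}&G_iC_i\end{bmatrix}.
\end{equation}
It is invertible because $[K_i\ \ G_i]$, $[A_i\ \ C_i]$ and $Q_{i+1}$ are. This is the claim for $\cS_1(L_i)$.

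Now let $1\le j\le\infty$. The columns of $Q_i$ of weight at least $j+1$ are independent, and they lie in $\cS_{j+1}(L_i)$ by (a). By induction their span is $\im K_i+G_iA_i\cS_j(L_{i+1})$. To see that this is all of $\cS_{j+1}(L_i)$, let $L_ix\equiv0\bmod\la^{j+1}$ and write $x=[u;\la y]$. By \eqref{eq:key}, $y(0)\in\cS_j(L_{i+1})$ and $E_iu(0)+A_iy(0)=0$. Hence $u(0)+G_iA_iy(0)\in\ker E_i=\im K_i$, as required.

\smallskip
(c) Since $\deg B_i\le1$, a column $y$ of $X_{i+1}$ gives a column $[-G_iB_iy;\la y]$ of degree exactly $\deg y+1$. Let $H_i$ be the matrix of leading coefficients of the columns of $X_i$. Up to the order of the columns, $H_i$ and $X_i(\mu)$ are
\[
\begin{bmatrix}[K_i\ \ G_iC_i]&\star\\0&H_{i+1}\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}[K_i\ \ G_iC_i]&\star\\0&\mu X_{i+1}(\mu)\end{bmatrix}.
\]
For $\mu\ne0$ all the diagonal blocks have full column rank, and hence so do both matrices. The case $\mu=0$ is contained in (b).

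\smallskip
Finally, take $i=1$. From left to right, the columns of $X_1$ originate in $K_1,\dots,K_k$ and then in $C_k,\dots,C_1$. Those from $K_h$ have weight $\infty$, those from $C_h$ have weight $h$, and both kinds have degree $h-1$. The columns of infinite weight are null vectors by (a), and by (b) their number is $\dim\cS_\infty(L)$, the dimension of the null space. By (c) and Theorem \ref{thm:forney} they are a minimal basis. By (a), (b) and Lemma \ref{lem:flag}, the other columns are a maximal set whose orders are their weights.
\end{proof}

\section{Block triangular and bidiagonal pencils}\label{Sec:Special}

Theorem \ref{thm:main} applies to every pencil, so the construction is complete. We now show that the three theorems through which it passes in \cite{NV} also follow quickly.

\subsection{Reduction to the regular case}

The following statement contains \cite[Theorem 5.6]{NV}, where $R$ is in addition assumed to have no eigenvalue other than $0$. The condition on $T$ is equivalent to the one used there, namely that $T$ has no right minimal indices and no eigenvalue at $0$.

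\begin{theorem}\label{thm:reduction}
Consider a pencil
\[
L=\begin{bmatrix}F&D&\star\\0&R&\star\\0&0&T\end{bmatrix},
\]
where $F$ has a polynomial right inverse $F^{+}$, $R$ is regular, and $T(0)$ has full column rank.
\begin{enumerate}
\item If $v_1,\dots,v_g$ is a maximal set for $R$ at $0$, then the vectors $[-F^+Dv_i;v_i;0]$ are a maximal set for $L$ at $0$, with the same orders.
\item Every maximal set $q_1,\dots,q_g$ for $L$ at $0$, of orders $\ell_1,\dots,\ell_g$, can be written as $q_i=[u_i;v_i;0]+\la^{\ell_i}z_i$ with $u_i,v_i,z_i$ polynomial. In any such representation, $v_1,\dots,v_g$ is a maximal set for $R$ at $0$, with the same orders.
\end{enumerate}
\end{theorem}

\begin{proof}
Work modulo $\la^j$, where $1\le j\le\infty$. If $Tc\equiv0$ then $c\equiv0$, as one sees from the lowest nonzero coefficient of $c$. Thus
\begin{equation}\label{eq:transfer}
L[u;v;c]\equiv0\ \Rightarrow\ c\equiv0,\ Rv\equiv0,
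\qquad\text{and}\qquad
Rv\equiv0\ \Rightarrow\ L[-F^+Dv;v;0]\equiv0.
\end{equation}
So the projection $\pi$ on the middle block maps $\cS_j(L)$ onto $\cS_j(R)$. It annihilates $\cS_\infty(L)$, since $\cS_\infty(R)=0$. Conversely, a vector of $\cS_1(L)$ annihilated by $\pi$ has the form $[a;0;0]$ with $F(0)a=0$, and so is the value at $0$ of the null vector $[(I-F^+F)a;0;0]$. Hence $\pi$ induces an isomorphism $\cS_j(L)/\cS_\infty(L)\to\cS_j(R)$ for every $j$. Both statements now follow from \eqref{eq:transfer} and Lemma \ref{lem:flag}.
\end{proof}

\subsection{Explicit formulae in the bidiagonal case}

The two parts of the next corollary are \cite[Theorems 5.8 and 5.10]{NV}.

\begin{corollary}
Let $L=L_1$ be as in \eqref{eq:stair}, with $L_{k+1}$ of size $0\times0$ and $B_i=[A_i\ \ 0]$ constant. Suppose that $E_i=[0\ \ \hat E_i]$ and $A_i=[\hat A_i;0]$, where $\hat E_i$ and $\hat A_i$ are invertible and upper triangular.
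\begin{enumerate}
\item If $s_i=t_{i+1}$ for all $i$, put $Z_i:=-A_i^{-1}E_i$. Then the columns of
\[
N:=[I_{t_1};\ \la Z_1;\ \dots;\ \la^{k-1}Z_{k-1}\cdots Z_1]
\]
are a minimal basis of $L$.
\item If $s_i=t_i$ for all $i$, put $\hat Z_i:=-E_i^{-1}A_i$. Then $0$ is the only eigenvalue of $L$, and the last $t_i-t_{i+1}$ columns of the matrices
\[
[\hat Z_1\cdots\hat Z_{i-1};\ \la\hat Z_2\cdots\hat Z_{i-1};\ \dots;\ \la^{i-1}I_{t_i};\ 0],\qquad i=k,\dots,1,
\]
have order $i$ and together form a maximal set of root polynomials at $0$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Here $C_i$ is empty, so $X_1$ is a minimal basis, with nondecreasing column degrees. Take $K_i=[I;0]$ and $G_i=[0;\hat E_i^{-1}]$. By induction, the top block of $X_i$ is the constant matrix $Q_i=I\oplus(-\hat E_i^{-1}A_iQ_{i+1})$, which is invertible and upper triangular. For $x=[x_1;\dots;x_k]$, the equation $Lx=0$ says that $x_{i+1}=\la Z_ix_i$, whence $X_1=NQ_1$. Thus $N=X_1Q_1^{-1}$ is a basis whose column degrees do not exceed those of $X_1$, and so it is minimal.

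2. The pencil is square and its determinant is a nonzero constant times $\la^n$. Here $K_i$ is empty and $G_i=E_i^{-1}$. Let $C_i$ consist of the last $t_i-t_{i+1}$ columns of $E_i$. Then $[A_i\ \ C_i]$ is upper triangular and invertible, and $G_iC_i$ consists of the last $t_i-t_{i+1}$ columns of $I_{t_i}$. With these choices, \eqref{eq:rec} produces exactly the stated vectors.
\end{proof}

\section{Computational aspects}\label{Sec:Computational}

\subsection{A small example}

The pencil $L$ below is in staircase form with $k=2$ and $(t_1,s_1,t_2,s_2)=(2,2,2,1)$, but it is neither bidiagonal nor decoupled. Take $K_2=[1;-1]$, $G_2=[0;1]$, $C_2=1$ and $G_1=I_2$, while $K_1$ and $C_1$ are empty. Then
\[
L=\left[\begin{array}{cc|cc}\la&0&1&\la\\0&\la&\la&1\\\hline0&0&\la&\la\end{array}\right],\quad
X_2=\begin{bmatrix}1&0\\-1&1\end{bmatrix},\quad
X_1=\begin{bmatrix}\la-1&-\la\\1-\la&-1\\\la&0\\-\la&\la\end{bmatrix},\quad
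LX_1=\begin{bmatrix}0&0\\0&0\\0&\la^2\end{bmatrix}.
\]
The first column of $X_1$ is a minimal basis. The second is a root polynomial of order $2$, and it forms a maximal set.

\subsection{The complexity of the recurrence}

Let $L$ be $m\times n$. By Theorem \ref{thm:main}, $X_1$ has $t_i-t_{i+1}$ columns of degree $i-1$. It therefore consists of
\[
\sum_{i=1}^k i\,(t_i-t_{i+1})=\sum_{i=1}^kt_i\le n
\]
coefficient vectors, and no $X_i$ has more. At step $i$, the matrices \eqref{eq:choice} are obtained from QR factorizations of $E_i^*$ and $A_i$ in $O(t_i^3)$ operations. Applying $B_i$ and then $G_i$ to at most $n$ coefficient vectors costs $O(t_in^2)$, because $s_i\le t_i\le n$. Summing over $i$ and multiplying by $V$ gives $O(n^3)$ operations. The staircase form can be computed in $O((m+n)^3)$ operations \cite{BeeV88}. The total is thus $O((m+n)^3)$, the same bound as in \cite{NV}.

\section{Conclusions}\label{Sec:Conclusion}

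A minimal basis of a pencil and a maximal set of its root polynomials at a finite point can be obtained in two steps:
\begin{enumerate}
\item compute the staircase form at that point;
\item run the recurrence \eqref{eq:rec} and multiply the result by $V$.
\end{enumerate}
The correctness of the second step comes from the identity \eqref{eq:key}, applied once for each stair. We have worked in exact arithmetic and make no claim about the numerical stability of the recurrence, which would require a separate analysis.

\end{document}
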